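# Asymptotically sharp hardness for the minimum volume ellipsoid covering an intersection of concentric ellipsoids

Claude

*Autonomous unpublished manuscript*

## Abstract

The smallest ellipsoid containing an intersection of $m$ concentric ellipsoids in $\mathbf R^n$ is commonly approximated by solving a determinant maximization problem. If size is measured by the $n$th root of the volume, this loses a factor of at most $(1+\epsilon)\sqrt{2\log\rho}$ when $m\le\rho n$ and $\rho$ is large. We prove that the loss is unavoidable. For every $\epsilon>0$ and every sufficiently large fixed $\rho$, the factor $(1-\epsilon)\sqrt{2\log\rho}$ is NP-hard to achieve, even for symmetric polytopes. With no bound on $m/n$ the asymptotic threshold is $\sqrt{2\log m}$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{O(\log\log N)})$.

Under the latter assumption, we also show that no polynomial-time algorithm improves the factor $(2+o(1))\log m$ in the approximate S-lemma of Nemirovski, Roos and Terlaky to $(2-\epsilon)\log m$. For polytopes without a center of symmetry the covering problem is much harder. It cannot be approximated within $\exp((\log n)^{1-\epsilon})$ in polynomial time, unless NP has quasi-polynomial-time algorithms.

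## 1 Introduction

We study the covering problem

$$
\begin{array}{ll}
\text{minimize} & |\det B|^{1/n}\\
\text{subject to} & \mathcal C\subseteq\{Bv+d \mid \|v\|\le 1\},
\end{array}\tag{1}
$$

with variables $B\in\mathbf R^{n\times n}$ and $d\in\mathbf R^n$. The set $\mathcal C\subset\mathbf R^n$ is convex and compact, with nonempty interior. The objective is the geometric mean of the semi-axes, which we call the *mean radius* of the ellipsoid. We write $\ell(\mathcal C)$ for the optimal value. The optimal ellipsoid, known as the Löwner ellipsoid, is unique.

Our main concern is an intersection of concentric, possibly degenerate, ellipsoids,

$$
\mathcal C=\{x \mid x^TA_ix\le 1,\ i=1,\ldots,m\},\tag{2}
$$

where $A_i=A_i^T\ge0$ and $A_1+\cdots+A_m>0$. When $A_i=a_ia_i^T$ for all $i$, we call $\mathcal C$ a *symmetric polytope with $m$ slabs*. Throughout, $\|\cdot\|$ is the Euclidean norm, logarithms are natural, and the inputs to algorithms are rational.

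Vandenberghe, Boyd and Wu [VBW98] show that two ellipsoidal problems are determinant maximization (maxdet) problems: covering a finite set of points, and inscribing an ellipsoid in a polyhedron given by inequalities. They remark that the same tool gives suboptimal answers to other ellipsoidal problems. Problem (1) with the set (2) is a basic example, and it is solved in this way in set-membership estimation. One would like to know whether the suboptimality is a defect of the relaxation, which a better algorithm could remove. We show that, to leading order and under standard complexity assumptions, it cannot be removed.

The rest of §1 states the results and reviews earlier work, and §2 lists consequences. In §3 we bound the error of the relaxation. The hardness proof occupies §4–§6, and §7 treats polytopes without symmetry. One limit argument is deferred to the appendix.

### The maxdet relaxation

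If $\lambda\ge0$ and $\sum_i\lambda_i=1$, then every point of the set (2) satisfies $x^T(\sum_i\lambda_iA_i)x\le1$. This is the S-procedure [BEFB94, §3.7]. The best ellipsoid of this form, $\mathcal E^\star$, is found by solving

$$
\begin{array}{ll}
\text{maximize} & \log\det(\lambda_1A_1+\cdots+\lambda_mA_m)\\
\text{subject to} & \lambda\ge0,\quad \lambda_1+\cdots+\lambda_m=1.
\end{array}\tag{3}
$$

This is the $D$-optimal design problem of [VBW98, §2.6]. It can be solved to any fixed accuracy in polynomial time.

**Theorem 1** *For every $\epsilon>0$ there is a $\rho_0$ such that, if $\rho\ge\rho_0$ and $m\le\rho n$, the mean radius of $\mathcal E^\star$ is at most $(1+\epsilon)\sqrt{2\log\rho}\;\ell(\mathcal C)$.*

Taking $\rho=m$ gives the factor $(1+\epsilon)\sqrt{2\log m}$ for large $m$. Theorem 1 follows from a known Gaussian argument, and we include it as the benchmark for our lower bounds.

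### Approximation thresholds

An algorithm *approximates $\ell$ within a factor $\kappa$* if it returns a number between $\ell(\mathcal C)$ and $\kappa\ell(\mathcal C)$. This includes any algorithm that returns a covering ellipsoid with mean radius at most $\kappa\ell(\mathcal C)$. Our main result is the following.

**Theorem 2** *Let $0<\epsilon<1$.*

*(a) For every sufficiently large fixed integer $\rho$, it is NP-hard to approximate $\ell$ within $(1-\epsilon)\sqrt{2\log\rho}$ on symmetric polytopes in $\mathbf R^n$ with at most $\rho n$ slabs.*

*(b) Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{O(\log\log N)})$, no polynomial-time algorithm approximates $\ell$ within $(1-\epsilon)\sqrt{2\log m}$ on all symmetric polytopes with a sufficiently large number $m$ of slabs.*

*Both statements remain true if $\ell(\mathcal C)$ is replaced by any quantity that lies between $\ell(\mathcal C)$ and $\max_{x\in\mathcal C}\|x\|$.*

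The logarithmic factor in Theorem 1 depends on the common center. Without it, no comparable guarantee is possible.

**Theorem 3** *Consider problem (1) for full-dimensional polytopes in $\mathbf R^n$ given by $m$ linear inequalities.*

*(a) There is an absolute constant $c>0$ such that, for every sufficiently large fixed $\rho$, it is NP-hard to approximate $\ell$ within $\rho^c$ when $m\le\rho n$.*

*(b) For every $\epsilon>0$, no polynomial-time algorithm approximates $\ell$ within $\exp((\log n)^{1-\epsilon})$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{(\log N)^{O(1)}})$.*

### Earlier work

Relaxations of (1) are compared by Wang, Shen and Zhu [WSZ18], and copositive formulations are given by Mittal and Hanasusanto [MH18]. We know of no earlier inapproximability result for $\ell$ on the sets (2).

More is known about maximizing a quadratic form over (2). Nemirovski, Roos and Terlaky [NRT99] proved that the semidefinite relaxation is accurate within $O(\log m)$, and that this order is attained *for that relaxation*. Lower bounds for arbitrary algorithms begin with Brieden [Bri02]. The strongest we know is due to Varadarajan, Venkatesh, Ye and Zhang [VVYZ07]: a factor $(\log m)^\delta$, for some constant $\delta>0$, unless NP has quasi-polynomial-time algorithms. Theorem 2(b) gives the correct exponent and the correct leading constant. For quadratic programming over general polytopes, much larger factors follow from two-prover games (Bellare and Rogaway [BR95]).

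Sharp constants are known for related $\ell_p$ problems with fixed $p$; see Kindler, Naor and Schechtman [KNS10] and Guruswami, Raghavendra, Saket and Wu [GRSW16]. We borrow from these papers the alternative that a vector either has a large coordinate or behaves like a Gaussian. The balance of parameters in Theorem 2(b), and its complexity assumption, follow Feige's treatment of set cover [Fei98].

Volume presents a difficulty that does not arise in these works. One long vector in $\mathcal C$ has almost no effect on $\ell(\mathcal C)$. A single hidden solution must therefore produce long vectors in all directions, with a covariance that does not depend on the solution. The construction in §4 does this, and it loses no constant factor.

## 2 Examples and applications

The consequences in this section are not used in the proofs, which begin in §3.

### 2.1 The approximate S-lemma

Let $p^\star$ be the maximum of $x^TCx$ over the set (2). The semidefinite relaxation is

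$$
\begin{array}{ll}
\text{maximize} & \mathbf{Tr}\,CX\\
\text{subject to} & \mathbf{Tr}\,A_iX\le1,\quad i=1,\ldots,m\\
& X\ge0.
\end{array}\tag{4}
$$

Its value is at least $p^\star$ and at most $(2+o(1))(\log m)\,p^\star$. To see this, as in [NRT99], let $X$ be optimal and $g\sim N(0,X)$. By homogeneity $g^TCg\le p^\star\max_i g^TA_ig$. Jensen's inequality and the bound (5) below give

$$
\mathbf E\max_i g^TA_ig\le t^{-1}\log\left(m(1-2t)^{-1/2}\right),\qquad 0<t<1/2,
$$

and we let $t$ tend slowly to $1/2$.

Now apply Theorem 2(b) to $\max_{x\in\mathcal C}\|x\|$ and square. Under the assumption of that theorem, **no polynomial-time algorithm approximates $p^\star$ within $(2-\epsilon)\log m$**, even when $C=I$ and every $A_i$ has rank one.

### 2.2 Maximum volume ellipsoid in a convex hull

The polar of a symmetric polytope with slabs $|a_i^Tx|\le1$ is the convex hull $\mathbf{Co}\{\pm a_1,\ldots,\pm a_m\}$. The largest ellipsoid inside this hull is the polar of the Löwner ellipsoid, and its mean radius is $1/\ell(\mathcal C)$. Theorems 1 and 2 therefore give the same thresholds, under the same assumptions, for inscribing an ellipsoid in a symmetric polytope described by its vertices.

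### 2.3 Diameter and width

The diameter of $\mathcal C$ is $2\max_{x\in\mathcal C}\|x\|$, and the width of the point set $\{\pm a_i\}$ is $2/\max_{x\in\mathcal C}\|x\|$. Under the assumption of Theorem 2(b), the threshold for both problems is $(1+o(1))\sqrt{2\log m}$. It is attained by (4).

### 2.4 Set-membership estimation

Suppose $y_i=a_i^Tx+v_i$, where the noise is known only to satisfy $|v_i|\le1$. When $y=0$, the parameters consistent with the data form a symmetric polytope. Covering ellipsoids are compared by their volume, by their largest semi-axis, or by the root mean square of their semi-axes. In each case the optimal size, expressed as a length, lies between $\ell(\mathcal C)$ and $\max_{x\in\mathcal C}\|x\|$. Hence Theorem 2 applies to all three criteria.

## 3 The accuracy of the relaxation

We first record a standard estimate. Let $g\sim N(0,I)$ and $A\ge0$, with $\mathbf{Tr}A\le1$. Then $\det(I-2tA)\ge1-2t$ for $0<t<1/2$, so

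$$
\mathbf E\exp(t\,g^TAg)\le(1-2t)^{-1/2}.\tag{5}
$$

For $\alpha>1$, Markov's inequality with $t=(1-1/\alpha)/2$ gives

$$
\mathbf{Prob}(g^TAg>\alpha)\le\sqrt{e\alpha}\,e^{-\alpha/2}.\tag{6}
$$

We also use the Gaussian correlation inequality of Royen [Roy14]: the standard Gaussian measure of an intersection of closed convex sets, each symmetric about the origin, is at least the product of their measures. The following argument is essentially that of Gluskin [Glu89] for slabs.

**Proof of Theorem 1.** Change coordinates so that $\mathcal E^\star$ is the unit ball. The optimality conditions of (3) are then $\mathbf{Tr}A_i\le n$ for all $i$. By uniqueness the Löwner ellipsoid is centered at the origin. Write it as $\{x\mid x^TPx\le1\}$ and let $\beta=(\det P)^{1/n}$. We must bound $1/\ell(\mathcal C)=\sqrt\beta$.

Put $\alpha=2(1+\epsilon)\log\rho$ and $\tau=\sqrt{e\alpha}\,\rho^{-1-\epsilon}$. For large $\rho$ we have $\tau\le1/2$. By (6) and the correlation inequality,

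$$
\mathbf{Prob}(g^TPg\le\alpha n)\ge\mathbf{Prob}(g^TA_ig\le\alpha n\text{ for all }i)\ge(1-\tau)^m\ge e^{-2\tau\rho n}.
$$

Suppose $\beta>(1+\epsilon)\alpha$, and let $s=\epsilon/\beta$. Minkowski's determinant inequality gives $\det(I+sP)\ge(1+\epsilon)^n$. Therefore

$$
\mathbf{Prob}(g^TPg\le\alpha n)\le e^{s\alpha n/2}\det(I+sP)^{-1/2}\le\exp\left(\frac n2\left(\frac\epsilon{1+\epsilon}-\log(1+\epsilon)\right)\right).
$$

Together these bounds imply $\log(1+\epsilon)-\epsilon/(1+\epsilon)\le4\tau\rho$. The left-hand side is positive, and $\tau\rho\to0$ as $\rho\to\infty$. So for large $\rho$ we must have $\beta\le(1+\epsilon)\alpha=2(1+\epsilon)^2\log\rho$. ∎

### A lower bound on the volume

Suppose a random vector $\xi$ takes values in $\mathcal C$ and has covariance $\Sigma$. If $B,d$ are feasible in (1), then

$$
1\ge\mathbf E\|B^{-1}(\xi-d)\|^2\ge\mathbf{Tr}\,B^{-1}\Sigma B^{-T}\ge n\,(\det\Sigma)^{1/n}|\det B|^{-2/n}.
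$$

Hence, with no symmetry assumption on $\mathcal C$,

$$
\ell(\mathcal C)^{2n}\ge\det(n\Sigma).\tag{7}
$$

## 4 A linear encoding of graph coloring

The hardness proofs rest on two published results.

- *Gap coloring* (Petrank [Pet94]; for 5-regular graphs, Feige, Halldórsson, Kortsarz and Srinivasan [FHKS02]). There is a $\gamma>0$ for which it is NP-hard to distinguish two kinds of 5-regular graphs: those that are 3-colorable, and those in which every 3-coloring leaves at least a fraction $\gamma$ of the edges monochromatic. We call graphs of the second kind *far from colorable*.

- *Parallel repetition* (Raz [Raz98]). For every $\gamma'>0$ and every bound on the number of possible answers, there is a $\theta<1$ with the following property. If a two-player one-round game within this bound has value at most $1-\gamma'$, then its $r$-fold parallel repetition has value at most $\theta^r$.

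Fix a 5-regular graph with $N$ vertices, and orient its edges arbitrarily. Colors are elements of $\mathbf Z_3$, and $\delta_c\in\mathbf R^3$ is the coordinate vector of the color $c$.

### Blocks and tests

The variable $x$ consists of *blocks* $x_j\in\mathbf R^3$, with entries $x_j(c)$. There is one block $x_u$ for each vertex $u$. There are two more blocks, $x_{ue}$ and $x'_{ue}$, for each edge $e$ and each endpoint $u$ of $e$. This makes $11N$ blocks and $33N$ scalar variables.

A *test* $w$ is a linear map $T_w$ that depends on a set $J_w$ of blocks. The components of $T_wx$ are indexed by a set $\Omega_w$ of *states*. There are three types of test. Below, $c\in\mathbf Z_3$ and $s,d\in\{-1,1\}$.

- For each edge $e$ and endpoint $u$ there is a *link test*,

$$
(T_wx)(c,s)=\tfrac12\big(x_u(c)+s\,x_{ue}(c)\big).\tag{8}
$$

- For each edge $e=(u,v)$ there is an *edge test*,

$$
(T_wx)(c,d,s)=\tfrac14\big(x_{ue}(c)+d\,x'_{ue}(c)+s\,x_{ve}(c+d)+sd\,x'_{ve}(c+d)\big).\tag{9}
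$$

- For each block $j$ we add copies of the *trivial test* $T_wx=x_j$, until $j$ lies in exactly six tests. No block lies in more than five link or edge tests, so every block receives at least one trivial test.

In all three cases $|\Omega_w|=3|J_w|$, and the test has the form

$$
(T_wx)(\omega)=\frac1{|J_w|}\sum_{j\in J_w}\pm x_j(\pi_{wj}(\omega)),\tag{10}
$$

where $\pi_{wj}(\omega)$ is the color that the state $\omega$ assigns to the block $j$. Moreover,

$$
\|T_wx\|^2=\frac1{|J_w|}\sum_{j\in J_w}\|x_j\|^2.\tag{11}
$$

For a link test, (11) follows by summing over $s$. For an edge test, summing over $s$ removes the products of $u$-terms with $v$-terms. The remaining cross terms also vanish, because each of the pairs $(c,d)$ and $(c+d,d)$ runs once through $\mathbf Z_3\times\{-1,1\}$.

There are $66N$ pairs $(w,j)$ with $j\in J_w$. The weights $p_w=|J_w|/(66N)$ therefore sum to one. Since each block lies in six tests, (11) gives

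$$
\sum_wp_wT_w^TT_w=\frac1{11N}I.\tag{12}
$$

### Colorable graphs

Take a proper coloring and permute the three colors uniformly at random. (This step is taken from the zero-knowledge protocol of Goldreich, Micali and Wigderson [GMW91].) Let $c_u$ be the resulting color of $u$. For each edge $e=(u,v)$, define $d_e\in\{-1,1\}$ by $c_v=c_u+d_e$. Both $(c_u,d_e)$ and $(c_v,d_e)$ are uniformly distributed on $\mathbf Z_3\times\{-1,1\}$.

Choose uniform signs $s_u$ and $s_{ue}$, independently of each other and of the permutation. Define a random vector $\xi$ by

$$
\xi_u=s_u\delta_{c_u},\qquad \xi_{ue}=s_{ue}\delta_{c_u},\qquad \xi'_{ue}=s_{ue}d_e\delta_{c_u}.
$$

Each block has mean zero and covariance $I/3$. Blocks with different sign variables are uncorrelated. The only other pairs are $\xi_{ue},\xi'_{ue}$, and their cross-covariance is $\mathbf E\,d_e\delta_{c_u}\delta_{c_u}^T=0$. Thus

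$$
\mathbf E\,\xi=0,\qquad \mathbf E\,\xi\xi^T=\tfrac13I.\tag{13}
$$

Every test maps $\xi$ to a *signed coordinate vector*, *i.e.*, a vector with one entry $\pm1$ and all other entries zero. This is clear for a trivial test. For a link test, the only nonzero entry is at the state $(c_u,s_us_{ue})$. For an edge test,

$$
(T_w\xi)(c,d,s)=\frac{1+dd_e}{4}\big(s_{ue}\delta_{c_u}(c)+s\,s_{ve}\delta_{c_v}(c+d)\big).
$$

This equals $s_{ue}$ at the state $(c_u,d_e,s_{ue}s_{ve})$, and is zero elsewhere.

### Graphs that are far from colorable

Consider the following game. A pair $(w,j)$ with $j\in J_w$ is drawn uniformly. Equivalently, $w$ is drawn with probability $p_w$ and then $j$ is drawn uniformly from $J_w$. The first player sees $w$ and names a state $\omega\in\Omega_w$. The second player sees $j$ and names a color $c$. They win if $\pi_{wj}(\omega)=c$.

The second player's answers on the vertex blocks define a coloring of the graph. Suppose the players win on all pairs belonging to the edge test and the two link tests of $e=(u,v)$. Then $x_u$ and $x_{ue}$ receive the same color, $x_v$ and $x_{ve}$ receive the same color, and $x_{ue}$ and $x_{ve}$ receive different colors. So $e$ is properly colored.

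Each monochromatic edge therefore costs at least one pair, and different edges cost different pairs. If the graph is far from colorable, the value of the game is at most $1-5\gamma/132$. There are at most twelve possible answers, so the value of the $r$-fold repetition is at most $\theta^r$. Here $\theta\in(0,1)$ is an absolute constant, which we take to be rational.

### Tensor products

For $r\ge1$ and $\mathbf w=(w_1,\ldots,w_r)$, define

$$
T_{\mathbf w}=T_{w_1}\otimes\cdots\otimes T_{w_r},\qquad p_{\mathbf w}=p_{w_1}\cdots p_{w_r},
$$

and put

$$
n=(33N)^r,\qquad R^2=(11N)^r,\qquad q=12^r.\tag{14}
$$

The matrices $T_{\mathbf w}$ act on $\mathbf R^n$. There are at most $(66N)^r=2^rn$ of them. Each has at most $q$ rows, and together they have $(198N)^r=6^rn$ rows.

**Theorem 4** *The product tests have the following properties.*

*(i) For all $x\in\mathbf R^n$, $\ \sum_{\mathbf w}p_{\mathbf w}\|T_{\mathbf w}x\|^2=\|x\|^2/R^2$.*

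*(ii) If the graph is 3-colorable, there is a random vector $\xi$ with mean zero and covariance $(R^2/n)I$, such that every $T_{\mathbf w}\xi$ is always a signed coordinate vector.*

*(iii) If the graph is far from colorable, and $\|T_{\mathbf w}x\|\le1$ for all $\mathbf w$, then*

$$
\sum_{\mathbf w}p_{\mathbf w}\|T_{\mathbf w}x\|_\infty^2\le\theta^r.
$$

**Proof.** Part (i) is the $r$th tensor power of (12). For (ii), take the tensor product of $r$ independent copies of the vector in (13). Its covariance is $3^{-r}I=(R^2/n)I$, and a tensor product of signed coordinate vectors is a signed coordinate vector.

For (iii), view $x$ as a collection of blocks $x_{\mathbf j}\in\mathbf R^{3^r}$, with $\mathbf j=(j_1,\ldots,j_r)$ and entries indexed by $\mathbf c\in\mathbf Z_3^r$. Applying the hypothesis to a product of trivial tests gives $\|x_{\mathbf j}\|\le1$ for every $\mathbf j$.

We now define strategies for the repeated game. On question $\mathbf j$, the second player gives the answer $\mathbf c$ with probability at least $x_{\mathbf j}(\mathbf c)^2$. This is possible because these numbers sum to at most one. On question $\mathbf w$, the first player names a state $\omega$ at which $|(T_{\mathbf w}x)(\omega)|$ is largest.

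Formula (10) holds for product tests, with $J_{\mathbf w}=J_{w_1}\times\cdots\times J_{w_r}$ and with $\pi_{\mathbf{wj}}$ acting componentwise. By the Cauchy–Schwarz inequality,

$$
\|T_{\mathbf w}x\|_\infty^2\le\frac1{|J_{\mathbf w}|}\sum_{\mathbf j\in J_{\mathbf w}}x_{\mathbf j}(\pi_{\mathbf{wj}}(\omega))^2.
$$

The right-hand side is at most the probability of winning, given $\mathbf w$. Randomized strategies do no better than deterministic ones, so its average over $\mathbf w$ is at most $\theta^r$. ∎

## 5 A short list of sign vectors

Theorem 4 suggests imposing the constraints $\|T_{\mathbf w}x\|_1\le1$. But the $\ell_1$ ball in $\mathbf R^q$ needs $2^{q-1}$ slabs, which is too many. In this section we select a few of them, in a way that retains the Gaussian constant.

**Theorem 5** *For every $\epsilon>0$ there are integers $b,h\ge2$ and a real $\eta>0$ with the following property. For every integer $q\ge1$ and every prime $k$, there is a set $\mathcal S\subseteq\{-1,1\}^q$ with*

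$$
|\mathcal S|\le(2bkq^2)^h\,b^k,\tag{15}
$$

*such that $\max_{\sigma\in\mathcal S}|\sigma^Tz|\le1$ implies*

$$
\|z\|\le1,\qquad \|z\|^2\le\frac{1+\epsilon}{2k\log b}+\frac{k}{\eta^2}\|z\|_\infty^2.\tag{16}
$$

*The set can be constructed deterministically, in time polynomial in the right-hand side of (15).*

### Construction

We hash the coordinates into $k$ groups and offer $b$ sign patterns in each group. Hashing combined with limited independence is a standard device in derandomization; see, *e.g.*, Meka and Zuckerman [MZ13].

The expected maximum of $b$ independent standard Gaussians is $(1+o(1))\sqrt{2\log b}$. Choose $b$ so that this expectation is strictly larger than

$$
\mu=\sqrt{2\log b/(1+\epsilon)}.
$$

The integer $h$ will be fixed below.

Let $\iota(1),\ldots,\iota(q)$ be uniform and $h$-wise independent in $\{1,\ldots,k\}$. Independently of these, let $\tau_{la}$, for $l=1,\ldots,b$ and $a=1,\ldots,q$, be uniform and $h$-wise independent signs.

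Both families are obtained in the usual way. One evaluates a random polynomial of degree less than $h$ at distinct points of a finite field, and applies a nonzero linear functional with values in the prime field. We use a field of characteristic $k$ with between $q$ and $kq$ elements, and a field of characteristic two with between $bq$ and $2bq$ elements. There are at most $(2bkq^2)^h$ outcomes in total.

For every outcome and every $(l_1,\ldots,l_k)\in\{1,\ldots,b\}^k$, we include in $\mathcal S$ the vector with entries

$$
\sigma_a=\tau_{l_{\iota(a)}\,a},\qquad a=1,\ldots,q.
$$

This gives (15) and the bound on the running time.

### Proof of Theorem 5

Take $l_1=\cdots=l_k=1$ and average over the outcomes. Pairwise independence gives $\|z\|^2=\mathbf E(\sigma^Tz)^2\le1$.

For the second inequality, assume $z\ne0$ and define

$$
Y^{(i)}_l=\frac{\sqrt k}{\|z\|}\sum_{a:\ \iota(a)=i}\tau_{la}z_a,\qquad i=1,\ldots,k,\quad l=1,\ldots,b.\tag{17}
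$$

In Appendix A we show that there are $h\ge2$ and $\eta>0$, depending only on $b$ and $\mu$, such that

$$
\sqrt k\,\|z\|_\infty\le\eta\|z\|\quad\Longrightarrow\quad\mathbf E\max_lY^{(i)}_l\ge\mu\ \text{ for every }i.\tag{18}
$$

If the condition in (18) fails, then $\|z\|^2\le k\|z\|_\infty^2/\eta^2$ and we are done. If it holds, we use the fact that each $l_i$ can be chosen separately:

$$
1\ge\max_{\sigma\in\mathcal S}\sigma^Tz\ge\frac{\|z\|}{\sqrt k}\,\mathbf E\sum_{i=1}^k\max_lY_l^{(i)}\ge\sqrt k\,\mu\|z\|.
$$

Hence $\|z\|^2\le1/(k\mu^2)=(1+\epsilon)/(2k\log b)$. ∎

## 6 The reduction

Fix $0<\epsilon<1$, and take $b,h,\eta$ from Theorem 5. For a prime $k$, let $r(k)$ be the least positive integer with $\theta^{r(k)}\le k^{-3}$, and let

$$
\rho(k)=2^{r(k)}\big(2bk\cdot144^{r(k)}\big)^hb^k.
$$

Since $r(k)=O(\log k)$, we have $\log\rho(k)=k\log b+O(\log k)$.

**Reduction from coloring to covering**

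**given** a 5-regular graph and a sufficiently large integer $\rho$

1. Let $k$ be the largest prime with $\rho(k)\le\rho$, and let $r=r(k)$.
2. Form the product tests $T_{\mathbf w}$, with $n$, $R$ and $q$ as in (14). Pad each $T_{\mathbf w}$ with zero rows so that it has $q$ rows.
3. Form the set $\mathcal S$ of Theorem 5.
4. Return $R^2$ and the symmetric polytope
$$
\mathcal C=\{x\in\mathbf R^n\mid|\sigma^TT_{\mathbf w}x|\le1\text{ for all }\mathbf w\text{ and all }\sigma\in\mathcal S\}.
$$

The number of slabs is at most $2^rn|\mathcal S|\le\rho n$. The dimension satisfies

$$
\log n\le c_0\log N\,\log\log\rho\tag{19}
$$

for an absolute constant $c_0$. The coefficients are rationals with $O(r)$ bits, and the running time is polynomial in $n$ and $\rho$.

**Theorem 6** *Suppose $\rho$ exceeds a constant that depends only on $\epsilon$. Then $\mathcal C$ is bounded, and the following hold.*

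*(i) If the graph is 3-colorable, then $\ell(\mathcal C)=\max_{x\in\mathcal C}\|x\|=R$.*

*(ii) If the graph is far from colorable, then*

$$
\ell(\mathcal C)\le\max_{x\in\mathcal C}\|x\|<\frac{R}{(1-\epsilon)\sqrt{2\log\rho}}.
$$

**Proof.** Let $x\in\mathcal C$. The first inequality in (16) gives $\|T_{\mathbf w}x\|\le1$ for all $\mathbf w$. By Theorem 4(i), $\|x\|\le R$.

If the graph is colorable, the random vector of Theorem 4(ii) satisfies $|\sigma^TT_{\mathbf w}\xi|=1$ for all $\sigma$ and $\mathbf w$, so it takes values in $\mathcal C$. Its covariance is $(R^2/n)I$, and (7) gives $\ell(\mathcal C)\ge R$. This proves (i).

If the graph is far from colorable, apply the second inequality in (16) to each $T_{\mathbf w}x$ and average. By parts (i) and (iii) of Theorem 4,

$$
\frac{\|x\|^2}{R^2}\le\frac{1+\epsilon}{2k\log b}+\frac{k\theta^r}{\eta^2}\le\frac{1+\epsilon}{2k\log b}+\frac1{\eta^2k^2}.
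$$

The ratio of consecutive primes tends to one, so $k\log b=(1+o(1))\log\rho$ as $\rho\to\infty$. For large $\rho$ the right-hand side is therefore at most $(1+2\epsilon)/(2\log\rho)$. Since $(1+2\epsilon)(1-\epsilon)^2<1$, we obtain (ii). ∎

### Proof of Theorem 2

For fixed $\rho$, the reduction runs in time polynomial in $N$. An approximation within $(1-\epsilon)\sqrt{2\log\rho}$ returns at least $R$ for a colorable graph, and less than $R$ for a graph that is far from colorable. This proves (a).

For (b), choose $\rho$ with $\log\rho=K\log N\log\log N+O(1)$, where $K=3c_0/\epsilon$. For large $N$ we have $\log\log\rho\le2\log\log N$, so (19) gives $\log n\le\epsilon\log\rho$. Hence

$$
\log m\le(1+\epsilon)\log\rho .
$$

Also $m\ge n\ge N$, because $\mathcal C$ is bounded. The gap in Theorem 6 exceeds

$$
(1-\epsilon)\sqrt{\frac{2\log m}{1+\epsilon}}\ge(1-2\epsilon)\sqrt{2\log m}.
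$$

A polynomial-time algorithm with this factor would solve the gap coloring problem in time $N^{O(\log\log N)}$. Replacing $\epsilon$ by $\epsilon/2$ proves (b).

Theorem 6 gives the same gap for every quantity between $\ell(\mathcal C)$ and $\max_{x\in\mathcal C}\|x\|$, which proves the last statement. ∎

## 7 Polytopes without a center of symmetry

Without symmetry, an $\ell_1$ constraint can be written exactly by introducing auxiliary variables. These variables contribute to the volume, and they outnumber the original ones. We limit their effect by letting many copies of $x$ share them.

### Construction

Take the product tests of §4, without padding, for an arbitrary $r\ge1$. Let $n'=6^rn$ be their total number of rows. Fix an integer $\nu\ge1$ with $\theta^{-\nu/4}\ge144$, and put $L=\nu6^r$, so that $nL=\nu n'$.

The variables are $x^{(1)},\ldots,x^{(L)}\in\mathbf R^n$ and $y=(y_{\mathbf w})\in\mathbf R^{n'}$. The polytope $\mathcal P$ is defined by the componentwise inequalities

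$$
-y_{\mathbf w}\le T_{\mathbf w}x^{(l)}\le y_{\mathbf w},\qquad\mathbf 1^Ty_{\mathbf w}\le2,\qquad\text{for all }\mathbf w\text{ and }l.
$$

It is bounded by Theorem 4(i). Setting $x^{(l)}=0$ and taking $y$ small and positive gives an interior point. Its dimension is

$$
D=nL+n'=(\nu+1)(198N)^r,
$$

and it has at most $3Ln'\le3\cdot6^rD$ inequalities.

### Proof of Theorem 3

Suppose the graph is colorable, and let $\xi$ be as in Theorem 4(ii). Take

$$
x^{(l)}=s_l\xi,\qquad y_{\mathbf w}=|T_{\mathbf w}\xi|+\zeta_{\mathbf w}/q,
$$

where the absolute value is componentwise. The $s_l$ are uniform signs and the entries of $\zeta$ are uniform in $\{0,1\}$, all independent of each other and of $\xi$.

This random point lies in $\mathcal P$. Its covariance is block diagonal. The block for the $x$ variables is $(R^2/n)I$, and the block for $y$ is at least $I/(4q^2)$. Using (7) in dimension $D$, with $D\ge nL$ and $D\ge n'$, we get

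$$
\ell(\mathcal P)^{2D}\ge(LR^2)^{nL}\left(\frac{n'}{4q^2}\right)^{n'}.\tag{20}
$$

Now suppose the graph is far from colorable. For any point of $\mathcal P$ and any $l$, the vector $x=x^{(l)}/2$ satisfies $\|T_{\mathbf w}x\|\le\|T_{\mathbf w}x\|_1\le1$. From $\|z\|^2\le\|z\|_1\|z\|_\infty$, Theorem 4 and the Cauchy–Schwarz inequality,

$$
\frac{\|x\|^2}{R^2}\le\sum_{\mathbf w}p_{\mathbf w}\|T_{\mathbf w}x\|_\infty\le\theta^{r/2}.
$$

The entries of $y$ lie between $0$ and $2$. So $\mathcal P$ is contained in the ellipsoid

$$
\frac{\sum_l\|x^{(l)}\|^2}{8L\theta^{r/2}R^2}+\frac{\|y\|^2}{8n'}\le1,
$$

and therefore

$$
\ell(\mathcal P)^{2D}\le(8L\theta^{r/2}R^2)^{nL}(8n')^{n'}.\tag{21}
$$

By the choice of $\nu$ we have $q^{2n'}\le\theta^{-rnL/4}$, and $nL\ge D/2$. The ratio of the bounds (20) and (21) is thus

$$
\left(\frac{\theta^{-r/2}}8\right)^{nL}(32q^2)^{-n'}\ge32^{-D}\theta^{-rnL/4}\ge32^{-D}\theta^{-rD/8}.
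$$

The two cases are separated by a factor larger than $\theta^{-r/16}/6$ in $\ell(\mathcal P)$.

For (a), take the largest $r$ with $3\cdot6^r\le\rho$. The reduction is polynomial for fixed $\rho$. For any positive $c<\log(1/\theta)/(16\log6)$, the gap exceeds $\rho^c$ once $\rho$ is large.

For (b), take $r=\lceil(\log N)^K\rceil$ with $K/(K+1)>1-\epsilon$. The reduction takes quasi-polynomial time, and $\log D=O((\log N)^{K+1})$. The gap is $\exp(\Omega(r))$, which exceeds $\exp((\log D)^{1-\epsilon})$ for large $N$. ∎

## 8 Conclusion

For an intersection of concentric ellipsoids, the maxdet-problem (3) has the best worst-case accuracy available in polynomial time, including the leading constant. This holds under $\mathrm P\ne\mathrm{NP}$ when the number of constraints per variable is a large constant. As a function of $m$ alone it holds under the stronger assumption of Theorem 2(b), and so does the optimality of the semidefinite relaxation (4). When the constraints have no common center, the achievable accuracy is far worse.

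Three questions remain open. We have not proved Theorem 2(b) assuming only $\mathrm P\ne\mathrm{NP}$, since our reduction uses on the order of $\log\log m$ tensor factors. Theorems 1 and 2(a) agree only as $\rho\to\infty$, and do not determine the exact threshold for a given $\rho$. Finally, Theorem 3 does not come with a matching algorithm.

## A The Gaussian limit

In this appendix we prove (18). The numbers $b$ and $\mu$ are fixed, and $\mu<\mathbf E\max_lg_l$ for $g\sim N(0,I_b)$.

Suppose that no choice of $h$ and $\eta$ works. Then for every $h\ge2$ there are $q$, $k$, $i$ and a unit vector $z$ with $\sqrt k\|z\|_\infty\le1/h$, such that the vector $Y=Y^{(i)}\in\mathbf R^b$ in (17) satisfies $\mathbf E\max_lY_l<\mu$. We derive a contradiction by letting $h\to\infty$ along this sequence.

### Moments

Write $Y=\sum_aX_a$, where

$$
X_a=\sqrt k\,z_a\,\mathbf 1_{\{\iota(a)=i\}}\,(\tau_{1a},\ldots,\tau_{ba}).
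$$

When a mixed moment of $Y$ of total degree at most $h$ is expanded, each term involves at most $h$ labels $\iota(a)$ and at most $h$ signs. These moments are therefore the same as if all labels and signs were independent.

Under full independence, the vectors $X_a$ are independent, with mean zero and covariance $z_a^2I$. So $Y$ has mean zero and covariance $I$. All components of $X_a$ have the same absolute value $V_a$, and for $j\ge3$,

$$
\mathbf E\,V_a^j=\frac1k\big(\sqrt k\,|z_a|\big)^j\le h^{-(j-2)}z_a^2.
$$

A joint cumulant of order $j$ is a fixed linear combination of products of moments of total degree $j$. By Hölder's inequality, such a cumulant of $X_a$ is at most $C_j\mathbf E V_a^j$ in absolute value, where $C_j$ depends only on $j$. Cumulants add over independent summands. Hence every joint cumulant of $Y$ of order $j\ge3$ is at most $C_jh^{-(j-2)}$ in absolute value, whatever the values of $q$ and $k$.

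### Convergence

It follows that, for the original $h$-wise independent variables, every fixed mixed moment of $Y$ converges to the corresponding moment of $g$. A Gaussian distribution is determined by its moments, so $Y$ converges to $g$ in distribution.

Since $\mathbf E(\max_lY_l)^2\le\mathbf E\|Y\|^2=b$, the maxima are uniformly integrable. Therefore

$$
\mathbf E\max_lY_l\to\mathbf E\max_lg_l>\mu,
$$

which contradicts the choice of the sequence. This proves (18). ∎
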